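# The cross-ratio bound on the self-concordance parameter is sharp for cubic cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $K\subset\mathbb R^n$, $n\ge3$, be a regular convex cone whose boundary lies in a cubic hypersurface. We show that the optimal parameter of logarithmically homogeneous self-concordant barriers on $K$ equals the supremum of Hildebrand's cross-ratio lower bounds, and we construct an optimal barrier. Unless $K$ is a Lorentz cone, this parameter is $3/(1+\delta)$, where $\delta$ is an extremal cross-ratio of an interior point and three points of the hypersurface on a line through it. The barrier is a sum of logarithms of hyperbolic eigenvalues with non-constant weights. Its self-concordance follows from a general criterion on the imaginary part of its analytic continuation. The degree three cannot be raised: on the cone over a positively curved oval of a generic plane quartic the bound is not sharp. As a further application, we find optimal barriers for the cones of positive definite matrices with $\operatorname{tr}X\cdot\operatorname{tr}X^{-1}$ bounded by a constant.

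## 1 Introduction

Let $K\subset\mathbb R^n$ be a regular cone, i.e., a closed convex cone with nonempty interior $K^o$ and without lines. By a *barrier* with parameter $\nu$ we mean a smooth function $F:K^o\to\mathbb R$ with positive definite Hessian such that

$$F'''(x)[h,h,h]\le 2(F''(x)[h,h])^{3/2}\qquad\forall\ x\in K^o,\ h\in\mathbb R^n,\tag{1}$$

$$\lim_{x\to\partial K}F(x)=+\infty,\tag{2}$$

$$F(\alpha x)=F(x)-\nu\log\alpha\qquad\forall\ \alpha>0,\ x\in K^o.\tag{3}$$

The parameter controls the number of iterations of interior point methods [12]. We write $\nu(K)$ for its infimum over all barriers on $K$, and call a barrier *optimal* if it attains this value.

One always has $\nu(K)\le n$ [9], but exact values are rare. For a homogeneous cone $\nu(K)$ is the rank [6]. For the hyperbolicity cone of a polynomial $p$ of degree $d$, the barrier $-\log p$ gives $\nu(K)\le d$ [5]. Hildebrand [8] obtained lower bounds from the cross-ratios of $n$ chords through an interior point. We denote their supremum by $\nu_*(K)$. These bounds take non-integer values and apply to cones with smooth boundary, but the cases in which [8] shows them to be sharp are polyhedral. Recently Zhang, Fu and Dai [15] found the optimal parameter of the 3-dimensional power cone, and Pirau and Hildebrand [13] extended their lower bound to the $p$-norm cones. In both families the new values exceed those computed in [8].

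This leaves the question of whether the cross-ratio bound is ever sharp at a non-integer value, and on which cones. We show that it is sharp on every cone bounded by a cubic hypersurface, in every dimension $n\ge3$, and we give the optimal parameter and an optimal barrier (Theorem 5.5). This class contains the hyperbolicity cones of degree three, and in particular the regular cones given by strictly feasible $3\times3$ linear matrix inequalities. We also find sharp families of every degree (Theorem 6.1). They realize each number in $[2,n)$ as the optimal parameter of a cone in $\mathbb R^n$ with analytic, positively curved sections (Corollary 6.2). To our knowledge, the Lorentz cone was the only such cone whose optimal parameter was known. In the other direction, sharpness on a positively curved 3-dimensional cone that is not a Lorentz cone forces a sixfold tangency with a cubic (Theorem 7.1). Hence it fails for generic quartics (Corollary 7.2).

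The upper bounds rest on a criterion for self-concordance which is linear in $F$ (Theorem 3.2). It turns a polynomial that interlaces $p$, suitably normalized, into a barrier (Theorem 4.2). Integral representations along lines were used to prove self-concordance by Fawzi and Saunderson [3] and by He, Saunderson and Fawzi [7]. There they are applied to a function whose epigraph is to be described. We apply one to the barrier itself, in the manner of Krein's spectral shift function, and this is what allows parameters below the degree.

The paper is organized as follows. Section 2 recalls the cross-ratio bound. Section 3 contains the criterion, and Section 4 applies it to hyperbolicity cones. The main result is proved in Section 5. Section 6 gives examples and Section 7 treats quartics. The proof of Theorem 7.1 is in the appendix.

## 2 The cross-ratio bound

For $x\in K^o$ and $y\in K\setminus\{0\}$ put $t_x(y)=\max\{t\mid x-ty\in K\}$. Let $y_1,\dots,y_n\in\partial K$ be linearly independent, and let $x=\sum_kc_ky_k\in K^o$ with $c_k\ge0$. By [8, eq. (15)], the cross-ratios of this configuration are $q_k=c_k/t_x(y_k)$. Their sum $Q$ exceeds 1, and [8, Theorem 5.4] states that

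$$\nu(K)\ge\max\left\{Q,\frac Q{Q-1}\right\}.\tag{4}$$

Every instance of the general bound [8, Theorem 4.4] can be brought into this form [8, Lemmas 5.1, 5.3]. Thus $\nu_*(K)$ is the supremum of the right-hand side of (4) over all configurations.

**Lemma 2.1.** *Let $x=\sum_{k=1}^Nc_ky_k\in K^o$, where $c_k\ge0$ and $y_k\in\partial K\setminus\{0\}$. Then $\nu_*(K)\ge\sum_kc_k/t_x(y_k)$.*

*Proof.* Maximize the sum over all $c\ge0$ with $\sum c_ky_k=x$. This linear program has a compact feasible set, so it has a solution supported on linearly independent vectors $y_k$. Complete these to a basis by boundary points with coefficient zero. □

## 3 A criterion on 2-dimensional sections

Let $F:K^o\to\mathbb R$ be real-analytic and satisfy (3). For $x\in K^o$ and $h\in\mathbb R^n$ put

$$a_0=\min\{a\mid ax+h\in K\},\qquad\varphi(a)=F(ax+h)\quad(a>a_0).$$

Let $\mathbb C_+$ be the open upper half-plane.

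**Definition 3.1.** The pair $(x,h)$ is *admissible* if $\varphi$ extends continuously to $\mathbb C_+\cup(a_0,\infty)$, the extension is holomorphic with bounded imaginary part on $\mathbb C_+$, and the function

$$\xi(a)=-\frac1\pi\lim_{\varepsilon\downarrow0}\operatorname{Im}\varphi(a+i\varepsilon)$$

satisfies $1\le\xi(a)\le\nu$ for almost all $a<a_0$.

For $F=-\log\det$, the number $\xi(a)$ counts the negative eigenvalues of $ax+h$. The definition allows fractional counts, provided that the count is at least 1 outside the cone.

**Theorem 3.2.** *Let $F:K^o\to\mathbb R$ be real-analytic and satisfy (3). If the admissible pairs are dense in $K^o\times\mathbb R^n$, then $F$ is a barrier with parameter $\nu$.*

*Proof.* Let $(x,h)$ be admissible, and abbreviate $F_2=F''(x)[h,h]$, $F_3=F'''(x)[h,h,h]$. Put $\psi(a)=\varphi(a)+\nu\log a-F(x)$. For large real $a$ we have $\psi(a)=F(x+h/a)-F(x)$. Hence for all $a\in\mathbb C_+$ of large modulus

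$$\psi(a)=\frac{F'(x)[h]}a+\frac{F_2}{2a^2}+\frac{F_3}{6a^3}+\cdots,$$

a convergent series with real coefficients. The bounded harmonic function $\operatorname{Im}\psi$ has boundary values $-\pi\eta$, where $\eta=\xi-\nu\mathbf 1_{(-\infty,0)}$. By the expansion, $\eta$ has compact support. The Poisson formula and $\psi(\infty)=0$ give $\psi(a)=\int\frac{\eta(t)}{a-t}\,dt$. Comparing coefficients,

$$F_2=2\int t\,\eta(t)\,dt,\qquad F_3=6\int t^2\eta(t)\,dt.$$

Set $\rho=\max\{a_0,0\}$. Almost everywhere we have $\eta\le0$ on $(-\infty,0)$, $\eta\ge1$ on $(0,\rho)$, and $\eta=0$ on $(\rho,\infty)$. Therefore

$$F_2\ge2\int_0^\rho t\,\eta\,dt\ge\rho^2,\tag{5}$$

$$F_3\le2\rho^3+6\rho\int_0^\rho t(\eta-1)\,dt\le3\rho F_2-\rho^3\le2F_2^{3/2}.$$

The last step is the inequality of arithmetic and geometric means. By continuity, $F_2\ge\rho^2$ and (1) hold for all pairs $(x,h)$.

If $h\ne0$, then $\rho>0$ for at least one of $\pm h$, so $F''\succ0$. For $z\in\partial K$ and $h=z-x$, inequality (5) gives $F''(x+th)[h,h]\ge(1-t)^{-2}$. Thus $F$ tends to $+\infty$ along every segment from the interior to the boundary. For a convex function this implies (2). □

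**Example 3.3.** On the cone $\{y\in\mathbb R^n\mid y_0\ge|y_k|,\ k=1,\dots,n-1\}$ consider

$$F(y)=-\sum_{k=1}^{n-1}\log(y_0^2-y_k^2)+(n-2)\log y_0.$$

At $y=ax+h$, the value of $\xi$ is the number of negative entries among the $y_0\pm y_k$, diminished by $n-2$ if $y_0<0$. If $y_0<0$, then at least $n-1$ entries are negative. If $y_0>0$ and $y\notin K$, then between 1 and $n-1$ are. So $1\le\xi\le n$ almost everywhere outside $K$. This recovers the result of the appendix of [8], that $F$ is a barrier with parameter $n$.

## 4 Barriers from interlacing polynomials

A real form $p$ of degree $d$ with $p(e)=1$ is *hyperbolic* with respect to $e$ if for every $y\in\mathbb R^n$

$$p(y+\tau e)=\prod_{j=1}^d(\lambda_j(y)+\tau)$$

with real *eigenvalues* $\lambda_1(y)\ge\dots\ge\lambda_d(y)$. Their elementary symmetric functions $\sigma_k$ are forms of degree $k$, with $\sigma_d=p$ and $\sigma_{d-1}=\partial_ep$. By Gårding's theorem [4], the hyperbolicity cone $K=\{\lambda_d\ge0\}$ is convex, and $p$ is hyperbolic with respect to each point of $K^o$. In particular, $p$ has no zeros in $\mathbb R^n+iK^o$.

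Let $g$ be a real form of degree $d-1$. If the eigenvalues of $y$ are distinct, then

$$\frac gp(y+\tau e)=\sum_{j=1}^d\frac{w_j(y)}{\lambda_j(y)+\tau},\qquad w_j(y)=\frac g{\sigma_{d-1}}\big(y-\lambda_j(y)e\big),\qquad\sum_jw_j(y)=g(e).$$

Nonnegativity of the residues $w_j$ means that $g$ interlaces $p$, see [11].

**Assumption 4.1.** *The cone $K$ is regular. For all $y$ in a dense subset of $\mathbb R^n$ the eigenvalues are distinct, $w_j(y)\ge0$ for all $j$, and $w_d(y)\ge1$.*

By continuity, these inequalities then hold at every $y$ with distinct eigenvalues.

**Theorem 4.2.** *Under Assumption 4.1, the function*

$$F(x)=\int_0^\infty\left(\frac gp(x+\tau e)-\frac{g(e)}{1+\tau}\right)d\tau\tag{6}$$

*is a barrier on $K$ with parameter $\nu=g(e)$. Where the eigenvalues are distinct, $F(x)=-\sum_jw_j(x)\log\lambda_j(x)$.*

*Proof.* The integrand is $O(\tau^{-2})$, locally uniformly in $x$. Hence (6) defines a holomorphic function on the open set

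$$\Omega=\{z\in\mathbb C^n\mid p(z+\tau e)\ne0\ \ \forall\ \tau\ge0\}\supset K^o.$$

If $z\in\Omega$ has distinct complex eigenvalues, then partial fractions give $F(z)=-\sum_jw_j\log\lambda_j$ with the principal logarithm. The $w_j$ are homogeneous of degree 0, so (3) follows.

Put $\Phi(z)=F(-iz)-i\pi\nu/2$. For real $y$ with distinct nonzero eigenvalues we get

$$\Phi(y)=-\sum_jw_j\log|\lambda_j|-i\pi\sum_{j:\lambda_j<0}w_j.\tag{7}$$

In particular $\Phi=F$ on $K^o$, so $\varphi(a)=\Phi(ax+h)$ extends $F(ax+h)$. Since $p$ has no zeros in $\mathbb R^n+iK^o$, the function $\varphi$ is holomorphic near each point of the closed upper half-plane, except for the real roots of $a\mapsto p(ax+h)$.

Let $\Delta(y)\not\equiv0$ be the discriminant of $\tau\mapsto p(y+\tau e)$. It is constant on each complex line $y+\mathbb Ce$. Every such line contains a zero of every nonconstant factor of $p$. Hence $p$ and $\Delta$ are coprime. For generic $(x,h)$, the polynomials $p(ax+h)$ and $\Delta(ax+h)$ therefore have no common root. We show that such a pair is admissible.

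Near a root $a_1$ of $p(ax+h)$, the $\lambda_j$ and $w_j$ are holomorphic functions of $a$, real for real $a$. For $a\in\mathbb C_+$ close to $a_1$ we thus have

$$\operatorname{Im}\varphi=-\sum_j\operatorname{Im}w_j\,\log|\lambda_j|+O(1)=O\big(|a-a_1|\,\big|\log|a-a_1|\big|\big)+O(1).$$

Near infinity, $\varphi(a)=F(x+h/a)-\nu\log a$ by analytic continuation. So $\operatorname{Im}\varphi$ is bounded. By (7), $\xi(a)=\sum_{\lambda_j<0}w_j$ for all but finitely many $a$. If $a<a_0$, then $\lambda_d(ax+h)<0$, whence $1\le w_d\le\xi(a)\le\nu$. Theorem 3.2 completes the proof. □

The choice $g=\sigma_{d-1}$ gives $-\log p$. Other interlacers can put less weight on the middle eigenvalues.

## 5 Main result

**Assumption 5.1.** *The cone $K\subset\mathbb R^n$, $n\ge3$, is regular and not linearly isomorphic to the Lorentz cone. Its boundary lies in the zero set of a nonzero real cubic form $p$.*

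The excluded case is covered by $\nu(K)=\nu_*(K)=2$.

**Lemma 5.2.** *Under Assumption 5.1, $p$ is hyperbolic with respect to each $e\in K^o$, its hyperbolicity cone is $K$, and generic vectors have distinct eigenvalues.*

*Proof.* Every plane through an interior point contains two boundary rays. Suppose that $p(x)=0$ for some $x\in K^o$. On a plane through $x$ inside $\ker p'(x)$, the binary cubic $p$ has four zeros, counted with multiplicity, and so it vanishes. Hence $p'(x)\ne0$, and $p=\ell q$ with $\ell=p'(x)$ and $q$ quadratic. As $\ker\ell$ meets $K^o$, the set $\partial K\setminus\ker\ell$ is dense in $\partial K$, so $q$ vanishes on $\partial K$. Then $q(x)\ne0$, and $q$ is indefinite on every plane through $x$. This makes $K$ a Lorentz cone, a contradiction.

Thus $p$ has no zeros in $K^o$. For $y\notin\mathbb Re$, the line $y+\mathbb Re$ meets $\partial K$ and $-\partial K$ in different points. So $p(y+\tau e)$ has two, and hence three, real roots, the largest of which corresponds to $\partial K$. If the discriminant vanished identically, then $p$ would have a repeated linear factor. The cone would be bounded by at most two hyperplanes and would contain a line. □

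For $e\in K^o$ we normalize $p(e)=1$ and take eigenvalues with respect to $e$. Define

$$m_e(y)=\frac{\lambda_2(y)-\lambda_3(y)}{\lambda_1(y)-\lambda_3(y)}\quad(y\notin\mathbb Re),\qquad\delta(e)=\min_ym_e(y).$$

The denominator is positive because $K$ is regular. The number $m_e(y)$ is a cross-ratio of $e$ and the three points in which the projective line through $e$ and $y$ meets $\{p=0\}$. It is unchanged by positive scaling of $y$ and by adding multiples of $e$. Since $m_e(-y)=1-m_e(y)$, we have

$$\delta(e)\le m_e(y)\le1-\delta(e).\tag{8}$$

**Lemma 5.3.** *Under Assumption 5.1, let $e\in K^o$ and $\delta=\delta(e)$. Then (6) with*

$$g=\frac{(1-2\delta)^2\sigma_2+\delta(1-\delta)\sigma_1^2}{1+\delta^3}\tag{9}$$

*is a barrier on $K$ with parameter $3/(1+\delta)$.*

*Proof.* We have $g(e)=3(1-\delta+\delta^2)/(1+\delta^3)=3/(1+\delta)$. If $\delta=0$, then all $w_j$ equal 1. Let $\delta>0$ and $m=m_e(y)$. The eigenvalues of $y-\lambda_3e$ are proportional to $(1,m,0)$, and those of $y-\lambda_2e$ to $(1-m,0,-m)$. Hence

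$$(1+\delta^3)w_3=(1-2\delta)^2+\delta(1-\delta)\frac{(1+m)^2}m,$$

$$(1+\delta^3)w_2=(1-2\delta)^2-\delta(1-\delta)\frac{(1-2m)^2}{m(1-m)}.$$

By (8), $w_2\ge0$. The first expression decreases in $m$, and at $m=1-\delta$ it equals $(1-2\delta)^2+\delta(2-\delta)^2=1+\delta^3$. Thus $w_3\ge1$, and $w_1(y)=w_3(-y)\ge1$. Now apply Theorem 4.2. □

It remains to match this value from below. We first treat the singular case.

**Lemma 5.4.** *Under Assumption 5.1, suppose that $\delta(e)=0$ for some $e\in K^o$. Then $\delta\equiv0$ on $K^o$, and $\nu_*(K)\ge3$.*

*Proof.* There is a vector $v\in\partial K$ with eigenvalues $(1,0,0)$. Since $p(v)=0$ and $p\ge0$ on $K$, the functional $p'(v)$ is nonnegative on $K$. But $p'(v)[e]=\sigma_2(v)=0$, so $p'(v)=0$. Therefore $v$ has a double zero eigenvalue with respect to every interior point, and $\delta\equiv0$. Moreover,

$$p(z+\tau v)=p(z)+\tau q(z),\qquad q=\partial_vp.$$

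Suppose that $K$ has only one supporting hyperplane $\ker\ell$ at $v$, so that $K^o+\mathbb Rv=\{\ell>0\}$. For $\ell(z)>0$, the line $z+\mathbb Rv$ meets $K$ in a half-line. The form $p$ vanishes at its end and is positive inside it. Hence $q>0$ on $\{\ell>0\}$, and $K\cap\{\ell>0\}=\{p\ge0,\ \ell>0\}$. Being even, $q$ is nonnegative everywhere.

If $\ell(z)=0$ and $q(z)>0$, then for large $\tau$ the point $z+\tau v$ would lie in $K\cap\ker\ell\subset\partial K$ and satisfy $p>0$, which is impossible. So $q$ is a positive multiple of $\ell^2$. Then $K\cap\{\ell=1\}$ is the epigraph of a convex polynomial of degree at most three, hence of degree at most two. Since it contains no line, it is bounded by a paraboloid, and $K$ is a Lorentz cone. This is excluded.

So there are two different supporting hyperplanes at $v$. Choose a 3-dimensional subspace $L\ni v$ which meets $K^o$ and on which they remain different. There are coordinates $(z_0,z_1,z_2)$ on $L$ in which $v=(1,0,0)$, the coordinate $z_0$ is positive on $(K\cap L)\setminus\{0\}$, and the closure of $(K\cap L)+\mathbb Rv$ is $\{z_1,z_2\ge0\}$.

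The cones $K_N=\operatorname{diag}(1,N,N)(K\cap L)$ lie in $\mathbb R^3_+$. Each point of the open orthant is interior to $K_N$ for all large $N$. Hence there are boundary points $y_1,y_2,y_3$ of $K_N$ which converge to the unit vectors as $N\to\infty$. For $x=(1,1,1)=\sum c_ky_k$ we have $c_k\to1$ and $\limsup t_x(y_k)\le1$. Lemma 2.1, applied to the preimages of these points in $K$, gives $\nu_*(K)\ge3$. □

**Theorem 5.5.** *Under Assumption 5.1, the function $\delta$ attains its maximum on $K^o$, and*

$$\nu(K)=\nu_*(K)=\frac3{1+\max_{e\in K^o}\delta(e)}.$$

*For every maximizer $e$, formulas (6) and (9) define an optimal barrier.*

*Proof.* By (4) and Lemmas 5.3 and 5.4, we may assume that $\delta>0$ on $K^o$. We have to find a maximizer $e$ and show that $\nu_*(K)\ge3/(1+\delta(e))$.

Fix $e_0\in K^o$, and let $e$ tend to a nonzero boundary point. Since $\delta(e_0)>0$, exactly one eigenvalue of $e$ with respect to $e_0$ tends to zero. The eigenvalues of $e_0$ with respect to $e$ are the reciprocals of these, so $\delta(e)\le m_e(e_0)\to0$. The continuous, scale-invariant function $\delta$ therefore has a maximizer $e$. Write $\delta=\delta(e)$.

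Equip $V=\ker\sigma_1$ with the Euclidean norm $|z|^2=\sum_j\lambda_j(z)^2$, and let $S$ be its unit sphere. Then

$$p(e+z)=1-\tfrac12|z|^2+p(z),\qquad z\in V.\tag{10}$$

The eigenvalues of $h\in S$ are $\sqrt{2/3}\cos(\psi-2\pi(j-1)/3)$ for some $\psi\in[0,\pi/3]$. Here $p(h)$ is a positive multiple of $\cos3\psi$, and $m_e(h)=\sin\psi/\sin(\psi+\pi/3)$. So the set $U\subset S$ of minimizers of $m_e$ is the set of maximizers of $p$ on $S$. All its elements have the same eigenvalues $\lambda_1>\lambda_2>\lambda_3$.

We claim that $0\in\operatorname{conv}U$. Otherwise there is $v\in V$ with $\langle v,h\rangle>0$ for all $h\in U$. Let $h\in U$ and $s=\langle v,h\rangle$. The functional $p'(h)$ vanishes on the orthogonal complement of $h$ in $V$. By (10),

$$p(e+\varepsilon v+\tau h)=p(e+(\tau+\varepsilon s)h)+O(\varepsilon^2)=\prod_j\big(1+(\tau+\varepsilon s)\lambda_j\big)+O(\varepsilon^2)$$

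as polynomials in $\tau$. The eigenvalues of $h$ with respect to $e+\varepsilon v$ are thus $\lambda_j/(1+\varepsilon s\lambda_j)+O(\varepsilon^2)$, and

$$m_{e+\varepsilon v}(h)=\delta\,\frac{1+\varepsilon s\lambda_1}{1+\varepsilon s\lambda_2}+O(\varepsilon^2).$$

Since all eigenvalues on $S$ are simple, $m_{e+\varepsilon v}(h)$ is smooth in $(\varepsilon,h)$. Its derivative in $\varepsilon$ is positive on $\{0\}\times U$. By compactness, $\delta(e+\varepsilon v)=\min_Sm_{e+\varepsilon v}>\delta$ for small $\varepsilon>0$. This contradicts maximality and proves the claim.

Choose $h_1,\dots,h_N\in U$ with 0 in their convex hull, and put $y_k=(h_k-\lambda_3e)/(\lambda_1-\lambda_3)$. These vectors have eigenvalues $(1,\delta,0)$, so $y_k\in\partial K$ and $t_e(y_k)=1$. As $\lambda_3<0$, we have $e=\sum c_ky_k$ with $c_k\ge0$. Applying $\sigma_1$ gives $3=(1+\delta)\sum c_k$. By Lemma 2.1, $\nu_*(K)\ge3/(1+\delta)$. □

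**Remark 5.6.** The last paragraph uses only that $\delta(e)>0$ and $0\in\operatorname{conv}U$. By Lemma 5.3, any point $e$ with these properties is a global maximizer of $\delta$.

## 6 Examples

### 6.1 Plane cubics

For $0<c<1$, let $C_c\subset\mathbb R\times\mathbb C$ be the hyperbolicity cone of

$$p_c(t,z)=t^3-3t|z|^2+2c\operatorname{Re}z^3$$

with respect to $e=(1,0)$. Every smooth real plane cubic with an oval is projectively equivalent to a curve $x_1^3+x_2^3+x_3^3=3kx_1x_2x_3$ with $k>1$ [2]. A linear substitution turns this smooth curve into $p_c=0$ with $c=\big(\frac{k-1}{k+2}\big)^{3/2}$.

Here $U$ consists of the three directions $\omega$ with $\omega^3=1$, so Remark 5.6 applies. The eigenvalues of $(0,\omega)$ are $2\cos(\psi-2\pi(j-1)/3)$, where $\cos3\psi=c$. Hence

$$\nu(C_c)=\nu_*(C_c)=1+\frac{\cos\psi}{\cos(\pi/3-\psi)},\qquad\psi=\tfrac13\arccos c.\tag{11}$$

This value increases from 2 to 3 as $c$ runs from 0 to 1.

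In the plane $t=1$, the three axes $\mathbb R\omega$ meet $\partial C_c$ in six points, which we call the *vertices* of $C_c$. They have the form $R\omega$ and $-r\omega$ with $R/r=\nu(C_c)-1$. By symmetry, the tangents at the vertices are orthogonal to the axes.

### 6.2 Cones with a bounded ratio of means

Let $p$ be hyperbolic of degree $d\ge2$ with respect to $e$, with regular cone $K$. Let $A=\sigma_1/d$ and $H=d\sigma_d/\sigma_{d-1}$ be the arithmetic and harmonic means of the eigenvalues. For $0<\theta<1$ put

$$K_\theta=\operatorname{cl}\{x\in K^o\mid H(x)>\theta A(x)\}.$$

The passage from $H$ to $(H-\theta A)/(1-\theta)$ corresponds to a Boolean convolution power of the centred eigenvalue distribution [14].

**Theorem 6.1.** *Suppose that some vector has distinct eigenvalues, and that $e$ is a positive combination of vectors with eigenvalues $(1,0,\dots,0)$. Then $\nu(K_\theta)=\nu_*(K_\theta)=\nu$, where $\nu\ge2$ is given by*

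$$\frac{\nu-2}{\sqrt{\nu-1}}=\sqrt{1-\theta}\;\frac{d-2}{\sqrt{d-1}}.\tag{12}$$

*An optimal barrier is*

$$F(x)=\nu\int_0^\infty\left(\frac{1-\theta}{(H-\theta A)(x+\tau e)}-\frac1{1+\tau}\right)d\tau.$$

*Proof.* Put $P=\sigma_{d-1}(H-\theta A)/(d(1-\theta))$ and $g=\nu\sigma_{d-1}/d$. These are forms with $P(e)=1$ and $g(e)=\nu$, and $F$ is the function (6) for the pair $P,g$.

Let $y$ have distinct eigenvalues with respect to $p$. We have $\partial_eH=d\sum\lambda_j^{-2}/(\sum\lambda_j^{-1})^2\ge1$. Hence $(H-\theta A)(y+\tau e)$ increases with slope at least $1-\theta$ on each of the $d$ intervals determined by its $d-1$ simple poles. So it has $d$ simple real zeros. At $\tau=-\lambda_d(y)$, which lies to the right of all poles, the function is negative. Its largest zero therefore corresponds to a point of $K^o$.

By continuity, $P$ is hyperbolic with cone $K_\theta$. The residues of $g/P$ are the values of $\nu(1-\theta)/(\partial_eH-\theta)$ at the zeros, and they are positive.

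Consider a point of $K^o$ with $H=\theta A$, and put $z_j=H/\lambda_j$. The numbers $z_j>0$ have mean 1, and their reciprocals have mean $1/\theta$. Write their variance as $v=(d-1)u^2$ with $0<u<1$. Then $\partial_eH=1+v$, so the residue is at least 1 if and only if $\alpha:=v/(1-\theta)\le\nu-1$.

Put $B=1+(d-1)u$ and $b=1-u$. By the Cauchy–Schwarz inequality $z_j\le B$, so the mean of $(z_j-b)^2(B-z_j)/z_j$ is nonnegative. This mean vanishes for the tuple $(B,b,\dots,b)$, which has the same first two moments as the $z_j$. It follows that

$$\frac1\theta\ge\frac1d\left(\frac1B+\frac{d-1}b\right)=\frac{1+(d-2)u}{1+(d-2)u-v},$$

that is, $\alpha\le1+(d-2)u$. Inserting $u=\sqrt{\alpha(1-\theta)/(d-1)}$, we see that $\sqrt\alpha-1/\sqrt\alpha$ is at most the right-hand side of (12). Hence $\alpha\le\nu-1$, and Theorem 4.2 shows that $F$ is a barrier.

For the lower bound write $e=\sum c_kf_k$, where $c_k>0$ and $f_k$ has eigenvalues $(1,0,\dots,0)$. Then $\sum c_k=d$, and the vectors $h_k=df_k-e$ satisfy $\sum c_kh_k=0$. The point $e+uh_k$ has the eigenvalue $1+(d-1)u$ once and $1-u$ with multiplicity $d-1$. It lies on $\partial K_\theta$ at the two roots $u_+>0>u_-$ of

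$$(d-1)u^2=(1-\theta)(1+(d-2)u).$$

By Vieta's formulas and (12), $u_+/|u_-|=\nu-1$. So $y_k=e+u_+h_k$ satisfies $t_e(y_k)=1/\nu$. Since $e=\sum(c_k/d)y_k$, Lemma 2.1 gives $\nu_*(K_\theta)\ge\nu$. □

For $p=\det$, the theorem gives the optimal parameter and an optimal barrier for the closure of

$$\{X\in\mathbb S^d\mid X\succ0,\ \operatorname{tr}X\cdot\operatorname{tr}X^{-1}\le d^2/\theta\}.$$

**Corollary 6.2.** *Let $n\ge3$ and $\nu\in[2,n)$. There is a regular cone $K\subset\mathbb R^n$ with $\nu(K)=\nu_*(K)=\nu$ whose compact sections have real-analytic boundary of positive curvature.*

*Proof.* For $\nu=2$ take the Lorentz cone. Otherwise take $p=x_1\cdots x_n$ and $e=(1,\dots,1)$ in Theorem 6.1, with $\theta$ given by (12). The section $A=1$ of $K_\theta$ is bounded by a regular level set of the analytic function $\sum1/x_j$, whose Hessian is positive definite. □

## 7 Quartic cones

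Call a regular cone in $\mathbb R^3$ *round* if it has a compact section bounded by a $C^2$ curve of positive curvature which is not an ellipse. On such cones, sharpness can occur only in the way seen in Section 6.1.

**Theorem 7.1.** *Let $K\subset\mathbb R^3$ be round, and suppose that $\nu_*(K)=\nu(K)=\nu$. Then $2<\nu<3$. If $c$ is determined by $\nu(C_c)=\nu$, then the boundary of some invertible linear image of $K$ is tangent to $\partial C_c$ at all six vertices.*

For the proof see the appendix.

**Corollary 7.2.** *In the 15-dimensional space of real ternary quartic forms there is a semialgebraic set $Z$ of dimension at most 14 with the following property. If $f\notin Z$ vanishes on the boundary of a round cone $K$, then $\nu_*(K)<\nu(K)$. In particular, the cross-ratio bound is not sharp on some hyperbolicity cones of degree four.*

*Proof.* Let $L_c$ be the space of quartic forms whose restriction to the smooth cubic curve $p_c=0$ vanishes to order at least two at the six vertices. An element of $L_c$ which vanishes at a seventh point of the curve is divisible by $p_c$, by Bézout's theorem. Hence $\dim L_c\le4$. Put

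$$Z=\{f\circ M\mid f\in L_c,\ 0<c<1,\ M\in GL_3(\mathbb R)\}.$$

This set is semialgebraic of dimension at most $4+1+9$. By Theorem 7.1 it has the stated property. Finally, all quartics close to $(t^2-|z|^2)(4t^2-|z|^2)$ are hyperbolic, and the irreducible ones among them have round hyperbolicity cones. □

## References

[1] S. Banach. Über homogene Polynome in $(L^2)$. *Studia Math.*, 7:36–44, 1938.

[2] A. Bonifant and J. Milnor. On real and complex cubic curves. *Enseign. Math.*, 63:21–61, 2017.

[3] H. Fawzi and J. Saunderson. Optimal self-concordant barriers for quantum relative entropies. arXiv:2205.04581, 2022.

[4] L. Gårding. An inequality for hyperbolic polynomials. *J. Math. Mech.*, 8:957–965, 1959.

[5] O. Güler. Hyperbolic polynomials and interior point methods for convex programming. *Math. Oper. Res.*, 22:350–377, 1997.

[6] O. Güler and L. Tunçel. Characterization of the barrier parameter of homogeneous convex cones. *Math. Program.*, 81:55–76, 1998.

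[7] K. He, J. Saunderson, and H. Fawzi. Operator convexity along lines, self-concordance, and sandwiched Rényi entropies. arXiv:2502.05627, 2025.

[8] R. Hildebrand. A lower bound on the optimal self-concordance parameter of convex cones. Preprint, 2011. Published as: A lower bound on the barrier parameter of barriers for convex cones, *Math. Program.*, 142:311–329, 2013. We use the numbering of the preprint.

[9] R. Hildebrand. Canonical barriers on convex cones. *Math. Oper. Res.*, 39:841–850, 2014.

[10] R. Hildebrand. Projectively self-concordant barriers. *Math. Oper. Res.*, 47:2444–2463, 2022.

[11] M. Kummer, D. Plaumann, and C. Vinzant. Hyperbolic polynomials, interlacers, and sums of squares. *Math. Program.*, 153:223–245, 2015.

[12] Yu. Nesterov and A. Nemirovskii. *Interior-point polynomial algorithms in convex programming.* SIAM, Philadelphia, 1994.

[13] V. Pirau and R. Hildebrand. Improving the lower bound on the barrier parameter. arXiv:2612.13010, 2026.

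[14] R. Speicher and R. Woroudi. Boolean convolution. In *Free Probability Theory*, Fields Inst. Commun. 12, 267–279. AMS, 1997.

[15] R.-J. Zhang, W. Fu, and Y.-H. Dai. The optimal barrier parameter of the three-dimensional power cone. arXiv:2611.06404, 2026.

## A Proof of Theorem 7.1

We use the following standard facts about a barrier $F$ with local norms $\|h\|_z^2=F''(z)[h,h]$ [12, Chapter 2].

(a) The Dikin ellipsoid $\{z+h\mid\|h\|_z<1\}$ lies in $K^o$.

(b) $\|y\|_z\le-F'(z)[y]$ for $y\in K$.

(c) The function $t\mapsto\|h\|_{z+th}^{-1}$ is 1-Lipschitz.

(d) $F'(z)[z]=-\nu$, $F''(z)z=-F'(z)$, and $F'''(z)[z,\cdot,\cdot]=-2F''(z)$.

The estimates (13) and (15) below are known, see [10], [13], [15]. We include their short derivations.

**Step 1: a limiting barrier.** Take barriers $F_k$ with parameters $\nu_k\to\nu$, all vanishing at a fixed point. By (a), (b), (d) and (1), their derivatives up to order three are locally uniformly bounded, and their Hessians are locally uniformly positive definite. A subsequence converges in $C^2_{\rm loc}$ to a function $F$. This function satisfies (3), (a), (b), (c) and the first two identities in (d).

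Let $x\in K^o$, $s=-F'(x)$ and $V=\ker s$, and use the scalar product $F''(x)$. Then $\|x\|^2=\nu$ and $x\perp V$. Let $h\in V$ with $x+h\in\partial K$. Fact (b) gives $\nu+\|h\|^2\le\nu^2$. By (a), the distance from $x$ to the ray through $x+h$ is at least 1, which means $\nu\|h\|^2\ge\nu+\|h\|^2$. Hence

$$r\le\|h\|\le R,\qquad r=\sqrt{\frac\nu{\nu-1}},\quad R=\sqrt{\nu(\nu-1)}.\tag{13}$$

The section is not an ellipse, so $\nu>2$.

**Step 2: choice of $x$.** For $s'$ in the interior of the dual cone put

$$b(x,s')=\max_{y\in\partial K\setminus\{0\}}\frac{\langle s',x\rangle}{\langle s',y\rangle\,t_x(y)},\qquad\beta(x)=\inf_{s'}b(x,s').$$

Consider the section $\langle s',y\rangle=\langle s',x\rangle$. If $y,y'$ are the ends of a chord through $x$, then $1/t_x(y)=1+|y-x|/|y'-x|$. So $b-1$ is the largest ratio in which $x$ divides a chord, and $b/(b-1)\le1/t_x(y)\le b$. Scaling the points $y_k$ of a configuration into this section, we see that the right-hand side of (4) is at most $b$. By (13), $b(x,s)\le\nu$. Therefore $\nu_*(K)\le\sup\beta\le\nu$, and by hypothesis $\sup\beta=\nu$.

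Let $x$ approach the boundary in a fixed compact section, and let $\varepsilon$ be its distance to the nearest boundary point. Rescale about that point by $\varepsilon^{-1/2}$ in the tangential direction and by $\varepsilon^{-1}$ in the normal direction. Since the boundary is $C^2$ with positive curvature, every such sequence has a subsequence along which the rescaled curves converge to a parabola. The rescaled cones then converge to a Lorentz cone, with $x$ fixed in its interior. For a Lorentz cone, $b(x,s')=2$ when $s'$ is the polar of $x$. By continuity of $b$ in the cone, $\limsup\beta(x)\le2$ at the boundary.

The function $\beta$ is upper semicontinuous, so it attains its supremum $\nu>2$. From now on let $\beta(x)=\nu$. Then $s$ minimizes $b(x,\cdot)$.

Let $U$ be the set of unit vectors $u\in V$ for which both $x+Ru$ and $x-ru$ lie on $\partial K$. By (13), the maximum defining $b(x,s)$ is attained exactly on the rays through $x+Ru$, $u\in U$. If a functional $\ell$ with $\ell(x)=0$ were positive on $U$, then $b(x,s+\varepsilon\ell)<\nu$ for small $\varepsilon>0$. Hence $0\in\operatorname{conv}U$.

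**Step 3: the barrier on an extremal chord.** Let $u\in U$. Put $y_+=(x+Ru)/\nu$ and $y_-=x-y_+$. Then $y_-$ is a positive multiple of $x-ru$, and $\|y_+\|=\langle s,y_+\rangle=1$. For $t>-1$ set $x_t=x+ty_+$ and $N(t)=\|y_+\|_{x_t}$.

Since $x_t-(1+t)y_+=y_-\in\partial K$, fact (a) gives $N(t)\ge1/(1+t)$. For $t\le0$, equality follows from (c). For $t\ge0$, the function $-F'(x_t)[y_+]-1/(1+t)$ is nonnegative by (b), vanishes at $t=0$, and has derivative $(1+t)^{-2}-N(t)^2\le0$. So equality holds for $t\ge0$ as well. Thus $F(x_t)=F(x)-\log(1+t)$, and by (3)

$$F(x+\tau u)=F(x)+f(\tau),\qquad f(\tau)=-\log\left(1+\frac\tau r\right)-(\nu-1)\log\left(1-\frac\tau R\right).$$

Here $f'''(0)=-2\kappa$, where $\kappa=(\nu-2)/R>0$.

The closed Dikin ellipsoid at $x_t$ touches $\partial K$ at $y_-$. Hence $F''(x_t)y_+$ is normal to $K$ at $y_-$ for every $t$. Let $u^\perp\in V$ be orthogonal to $u$. Then $F''(x_t)[y_+,u^\perp]$ vanishes at $t=0$, and therefore for all $t$. It follows that $F'(x_t)[u^\perp]=0$. By homogeneity, $F'[u^\perp]$ vanishes on $K^o\cap\operatorname{span}\{x,u\}$. Consequently,

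$$F''(x+\tau u)[u,u']=\langle u,u'\rangle f''(\tau)\qquad\forall\ u'\in V.\tag{14}$$

**Step 4: the angles between extremal chords.** Let $z\in K^o$, and let $h\in\ker F_k'(z)$ have unit local norm for $F_k$. Put $R_k=\sqrt{\nu_k(\nu_k-1)}$. Applying (1) to the vectors $-(z\pm R_kh)$ and using (d), we get

$$\nu_k+3R_k^2+\tfrac12R_k^3\,|F_k'''(z)[h,h,h]|\le\nu_k^3,$$

that is,

$$|F_k'''(z)[h,h,h]|\le2(\nu_k-2)/R_k.\tag{15}$$

By Banach's theorem on symmetric multilinear forms [1], the same bound holds for any three unit vectors in $\ker F_k'(z)$.

Let $u,u'\in U$ enclose the angle $\phi$, and let $\tau>0$ be small. On the segment from $x-\tau u'$ to $x+\tau u$, the kernels of $F'_k$ and the local norms differ from $V$ and $\|\cdot\|$ by $O(\tau)$, up to an error which vanishes as $k\to\infty$. Integrating the trilinear bound along this segment and passing to the limit gives

$$\big|F''(x+\tau u)[u,u']-F''(x-\tau u')[u,u']\big|\le(2\kappa+O(\tau))\,\tau\,\|u+u'\|.$$

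By (14), the left-hand side equals $4\kappa\tau|\cos\phi|+O(\tau^2)$. Letting $\tau\to0$, we obtain $|\cos\phi|\le\cos(\phi/2)$. Hence $\phi\le2\pi/3$.

**Step 5: conclusion.** The space $V$ is a plane and $0\in\operatorname{conv}U$. By Step 4 and Carathéodory's theorem, $U$ contains three vectors $u_1,u_2,u_3$ with mutual angles exactly $2\pi/3$.

By (13), the boundary of the section touches the circle of radius $R$ at the points $x+Ru_j$, and the circle of radius $r$ at the points $x-ru_j$. Its tangents at these points are therefore orthogonal to $u_j$. By strict convexity, $x+Ru_2$ lies strictly on the inner side of the tangent at $x-ru_1$. This means $R/2<r$, that is, $\nu<3$.

Choose $c$ with $\nu(C_c)=\nu$, which is possible by (11). Since $R/r=\nu-1$, a similarity of the plane maps our six points and their tangents to the vertices of $C_c$ and their tangents. Its linear extension to $\mathbb R^3$ is the required map. □
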